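# Sharp mesh lower bounds for standard monotone schemes in ergodic control of bounded population dynamics under ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka and Tsujimura analyzed a finite-horizon Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation for a bounded population under ambiguity. They computed its ergodic limit by running a monotone scheme up to a large horizon $T$. We determine when such a computation is valid, assuming large but bounded distortions and interventions that can only suppress growth. Without immigration, the long-run cost from the extinct state can exceed the cost from every positive population. This happens if extinction is the unique worst state, the population grows when rare, and the upward jumps are sufficiently ambiguous. In that case, every monotone scheme that is exact on affine functions and samples the disutility at the nodes gives a wrong ergodic limit on every fixed mesh. For the usual three-point schemes on $N$ uniform cells, the correct limit is recovered if and only if $N\ge e^{\rho T-o(T)}$, and we identify $\rho$. The error can be arbitrarily close to the whole range of the disutility. Two remedies are also justified.

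**AMS Classification**

93E20: Optimal stochastic control

35K65: Degenerate parabolic equations

35B40: Asymptotic behavior of solutions

65M06: Finite difference methods

## 1. Introduction

Biological populations are managed over long periods with imperfect models. Logistic diffusions describe their bounded growth [1], and multiplier robust control expresses distrust of a model as a game against nature [2]. Yoshioka and Tsujimura [3] combined these ideas for a population with downward and upward jumps, and obtained uniqueness results for the resulting degenerate HJBI equation. Their comparison principle supports convergence of monotone schemes on each finite horizon [4]. They then computed the long-run cost, or effective Hamiltonian, by the large-$T$ method [5], leaving that limit without analysis.

Several results suggest that convergence should extend to the ergodic limit. It is known for Markov chain approximations of average-cost problems under ergodicity conditions [6], for difference approximations of principal eigenvalues of elliptic operators [7], and for time discretizations of non-degenerate Feynman-Kac semigroups [8]. Solutions of Bellman equations with a degenerate, strongly repelling boundary converge uniformly to an ergodic profile [9]. Ergodic problems with jumps have also been solved under risk sensitivity [10] and under ambiguous intensity [11].

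Other results point in the opposite direction. A risk-sensitive average cost can depend on the initial state despite a Doeblin condition [12]. Different notions of principal eigenvalue can disagree for degenerate operators [13], and the ergodic constant can be governed by the drift at infinity [14]. In Keizer's paradox, a discrete population dies out although its continuum limit persists [15]. The mechanism below is related to all of these. To our knowledge, no lower bound for discretizations of the present equation, and no sharp resolution threshold, has been obtained from them.

The objective of this paper is to find how far the finite-horizon convergence in [3] extends. We work under Assumptions 1 and 2 below. The long-run cost is a single constant $E$ for all positive populations. Without immigration, nature can hold an extinct population at zero by switching off the upward jumps, which produces an explicit net cost $\kappa$ per unit time. A positive population never reaches zero, but its discretization does.

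If $\kappa>E$, this defeats every monotone scheme that is exact on affine functions and samples the disutility at the nodes (Theorem 1). For three-point schemes on $N$ uniform cells, we prove that the numerical value at a positive population then satisfies

$$\frac{U(T,x)}{T}=\max\left\{E,\ \kappa-p_+\frac{\ln N}{T}\right\}+o(1)\qquad(T,N\to\infty),$$

where $p_+$ solves an explicit scalar equation. If $\kappa\le E$, the large-$T$ method is valid for these schemes (Theorem 2). Theorem 3 gives conditions for each case. In one example, $E\approx0.5517$ while the computed constant tends to $0.75$ under mesh refinement.

Section 2 states the equation and the schemes. Section 3 contains the proofs and the examples. Section 4 gives conclusions and remaining questions.

## 2. Mathematical model

### 2.1 HJBI equation

The population takes values in $\Omega=[0,1]$. The decision-maker chooses $q\in Q=[0,q_{\max}]$, where $q_{\max}\ge0$. Nature chooses a drift distortion $\lambda$ and a multiplier $\theta$ for each jump intensity. With $t$ denoting the remaining time, the equation of [3] is

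$$u_t=F[u],\quad u(0,\cdot)=0,\qquad F[v]=f+D[v]+\beta_1(J_1v-v)+\beta_2(J_2v-v), \tag{1}$$

where

$$D[v]=\min_{q\in Q}\max_{|\lambda|\le\lambda_{\max}}\left\{\frac{\sigma^2}{2}a^2v''+b^{q,\lambda}v'+h(q)-\frac{\lambda^2}{2\psi_0}\right\},$$

$$b^{q,\lambda}(x)=(r(q)+\sigma\lambda)a(x)-\gamma_0x+\gamma_1(1-x),$$

$$J_1v(x)=\int v((1-z)x)g_1(z)\,dz,\qquad J_2v(x)=\int v(x+z(1-x))g_2(z)\,dz,$$

$$\beta_i(s)=\nu_i\max_{0\le\theta\le\theta_{\max}}\left\{\theta s-\frac{\theta\ln\theta+1-\theta}{\psi_i}\right\}.$$

Here $f$ is the disutility, $h$ is the control cost, $\gamma_1$ is the immigration rate, and the $\psi_i$ measure ambiguity aversion. The first assumption is taken from [3].

***Assumption 1***

*The functions $a,f,r,h$ are Lipschitz continuous, with $f,h\ge0$, $a>0$ in $(0,1)$, and $a(0)=a(1)=0$. The constants satisfy $\sigma,\nu_i,\psi_i>0$ and $\gamma_0,\gamma_1\ge0$. Each $g_i$ is a probability density supported in $[z_0,1-z_0]$, where $z_0>0$.*

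***Assumption 2***

*The derivative $\alpha=a'(0)$ exists, $h(0)=0$, and $0\le r(q)\le r_0:=r(0)$. The bounds $\lambda_{\max},\theta_{\max}$ are finite, positive, and independent of the horizon, with $\sigma\lambda_{\max}\ge r_0$ and $\theta_{\max}\ge1$.*

Both assumptions are in force throughout. The controlled experiment in [3] satisfies Assumption 2.

Viscosity solutions are understood as in [3, Definition 1]. The inequalities hold on all of $\Omega$, derivatives fall on the test function, and the jump terms act on the solution itself.

Each $\beta_i$ is nondecreasing and Lipschitz continuous, and

$$\max\{\nu_is,\,-\nu_i/\psi_i\}\le\beta_i(s)\le\frac{\nu_i}{\psi_i}\left(e^{\psi_is}-1\right). \tag{2}$$

Set $\bar z_i=\int zg_i\,dz$, $m=-\int\ln(1-z)g_1\,dz$, and $K_0=[z_0/2,1-z_0/2]$. Downward jumps from $[1/2,1]$ and upward jumps from $[0,1/2]$ land in $K_0$. Jumps from a compact subset of $(0,1)$ land in another such subset.

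### 2.2 Quantities at extinction

Set

$$\kappa=f(0)-\nu_2/\psi_2\ \text{ if }\gamma_1=0,\qquad \kappa=-\infty\ \text{ if }\gamma_1>0.$$

For $\gamma_1=0$ and $p\in\mathbb R$, set

$$G(p)=\kappa+\left(\frac{\sigma^2\alpha^2}{2}+\gamma_0\right)p+\min_q\max_\lambda\left\{h(q)-\alpha(r(q)+\sigma\lambda)p-\frac{\lambda^2}{2\psi_0}\right\}+\beta_1(mp).$$

This is the Hamiltonian near $x=0$ in the variable $y=\ln(1/x)$. For $p\ge0$ the minimum is attained at $q=0$, so $G$ is convex on $[0,\infty)$. Moreover, $G(0)=\kappa$ and $G'(0+)=-\chi$, where

$$\chi=\alpha r_0-\frac{\sigma^2\alpha^2}{2}-\gamma_0-\nu_1m$$

is the logarithmic growth rate of a rare population between upward jumps.

The choice $\lambda=-r_0/\sigma$ cancels the growth and costs $c_0=r_0^2/(2\sigma^2\psi_0)$. It gives

$$G(p)\ge\kappa-c_0+\nu_1mp\qquad(p\ge0). \tag{3}$$

Finally, set $P_0=(f(0)+c_0)/(\nu_1\bar z_1)$.

### 2.3 Numerical schemes

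A mesh is a set $\mathcal X=\{0=x_0<x_1<\dots<x_N=1\}$.

***Definition 1***

*An affine-exact monotone scheme keeps the nodal values of $f$ and makes the replacements*

$$\frac{\sigma^2}{2}a^2v''+b^{q,\lambda}v'\ \to\ \sum_{x'\ne x}d^{q,\lambda}(x,x')(v(x')-v(x)),\qquad J_iv\ \to\ \sum_{x'}\pi_i(x,x')v(x').$$

*The weights $d^{q,\lambda}$ are nonnegative and bounded in $(q,\lambda)$, each $\pi_i(x,\cdot)$ is a probability vector, and the replacements are exact for affine $v$. The minimum and maximum in $D$ become an infimum and a supremum. With the resulting operator $F_{\mathcal X}$ and a step $\tau\in(0,1]$, the numerical solution is given by*

$$U(t)-U(t-\tau)=\tau F_{\mathcal X}[U(t)],\qquad U(0)=0. \tag{4}$$

***Definition 2***

*Such a scheme is a three-point scheme if each $J_i$ is applied to the piecewise linear interpolant, $d^{q,\lambda}$ connects only neighboring nodes, and*

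$$\Big|\sum_{x'}d^{q,\lambda}(x,x')(x'-x)^2-\sigma^2a(x)^2\Big|\le|b^{q,\lambda}(x)|\,\Delta(x),$$

*where $\Delta(x)$ is the length of the longer cell adjacent to $x$.*

Definition 2 covers upwinding and the maximal use of central differences [16], which is the choice in [3].

Let $\delta\ge0$ be the least number such that $x_{j+1}-x_j\le x_1+\delta x_j$ for all $j$. A statement holds *on fine meshes* if it holds whenever $x_1+\delta$ is below a threshold independent of $t$ and $\tau$. A uniform mesh has $x_1=1/N$ and $\delta=0$. We write $L=\ln(1/x_1)$.

Each term of $F$ and $F_{\mathcal X}$ has the following monotonicity property.

**(M)** If $v-\varphi$ is maximal at $x$ among the points that the term involves, then the term at $x$ is no larger for $v$ than for $\varphi$.

Property (M) gives comparison between sub- and super-solutions of (4). Each step of (4) is uniquely solvable, because $v\mapsto(U(t-\tau)+\tau(F_{\mathcal X}[v]+\Gamma v))/(1+\tau\Gamma)$ is a contraction for large $\Gamma$.

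We denote by $F^0\le F$ and $F^0_{\mathcal X}\le F_{\mathcal X}$ the operators in which $\beta_2$ is replaced by its infimum $-\nu_2/\psi_2$. Constants $C$ may change from line to line, but never depend on the mesh, $\tau$, or time.

## 3. Mathematical analysis and examples

### 3.1 Key lemmas

Set $\ell_0=-\ln x$, $\ell_1=-\ln(1-x)$, and $\ell=\ell_0+\ell_1$.

***Lemma 1***

*There is $C$ such that $F[v+\varepsilon\ell_j]\le F[v]+C\varepsilon$ in $(0,1)$ for all $v\in C^2(0,1)$, $\varepsilon\ge0$, and $j=0,1$. Consequently, $F[v-\varepsilon\ell]\ge F[v]-2C\varepsilon$.*

**(Proof of Lemma 1)**

The functions $a^2\ell_j''$, $b^{q,\lambda}\ell_j'$, and $J_i\ell_j-\ell_j$ are bounded above, uniformly in the controls. The claim follows because each $\beta_i$ is nondecreasing and Lipschitz continuous. □

***Lemma 2***

*Let $\gamma_1=0$, and let $v\in C(\Omega)$ be convex and nonincreasing. Every affine-exact monotone scheme satisfies $F_{\mathcal X}[v]\ge\kappa$ at the node $0$ and at each positive node where $-xv'(x-)\ge P_0$.*

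**(Proof of Lemma 2)**

At $x=0$, exactness forces $d^{q,\lambda}(0,\cdot)=0$ and $\pi_1(0,0)=1$. Hence $F_{\mathcal X}[v](0)\ge\kappa$, whatever $v$ is.

At a positive node take $\lambda=-r_0/\sigma$, so that $b^{q,\lambda}\le0$ for every $q$. By (M), we may replace $v$ by its supporting line of slope $v'(x-)\le0$, on which the scheme is exact. Then (2) gives

$$F_{\mathcal X}[v](x)\ge-c_0-\nu_1\bar z_1xv'(x-)-\nu_2/\psi_2\ge\kappa.$$

□

***Lemma 3***

*Let $\gamma_1=0$. There are a constant $C$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that the following holds. Let $\phi\in C^2(\mathbb R)$ satisfy $|\phi''|\le k$, and set $v(x)=\phi(y)$ and $P=\phi'(y)$, where $y=\ln(1/x)$. Then*

$$|F^0[v](x)-G(P)|\le Ck+(1+|P|)\omega(x).$$

*For a three-point scheme, at a node where $\eta:=\delta+x_1/x\le z_0/2$, the operator $F^0_{\mathcal X}$ involves only nodes in $[z_0x/2,2x]$, and*

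$$|F^0_{\mathcal X}[v](x)-G(P)|\le Ck+(1+|P|)(\omega(x)+C\eta).$$

**(Proof of Lemma 3)**

We have $v'=-P/x$, $v''=(P+\phi'')/x^2$, and $J_1v-v=mP+O(k)$. The first estimate follows from $a(x)/x\to\alpha$ and $f(x)\to f(0)$.

Every cell meeting $[0,x]$ has length at most $\eta x$, which locates the nodes involved. At these nodes,

$$v(x')-v(x)=P\ln(x/x')+O\big(k\ln^2(x/x')\big).$$

The discrete counterpart of $J_1v-v$ is therefore $P(m+O(\eta))+O(k)$.

For a neighbor $x'=x(1+s)$, we have $\ln(x/x')=-s+\frac12s^2(1+O(\eta))$. Since $|b^{q,\lambda}|\le Cx$, Definitions 1 and 2 give

$$\sum d^{q,\lambda}s=b^{q,\lambda}/x,\qquad\sum d^{q,\lambda}s^2=\sigma^2a^2/x^2+O(\eta).$$

Thus the local sum equals $P\left(-b^{q,\lambda}/x+\sigma^2a^2/(2x^2)+O(\eta)\right)+O(k)$, uniformly in the controls. This proves the second estimate. □

### 3.2 Ergodic limit

We construct $E$ by the classical vanishing discount argument. Part (iii) below, which makes $E$ unique, is modeled on the characterization of generalized principal eigenvalues [13, 14].

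***Lemma 4***

*There is a unique $E\in[\min f,\max f]$ with the following properties.*

*(i) Some nonnegative $w\in C^2(0,1)$ satisfies $F[w]=E$ in $(0,1)$.*

*(ii) For each $\varepsilon>0$, some bounded $v^\varepsilon\in C^2(0,1)$ satisfies $F[v^\varepsilon]\ge E-\varepsilon$.*

*(iii) Let $v\in C^2(0,1)$. If $v$ is bounded below, then $E\le\sup F[v]$. If $v$ is bounded above, then $E\ge\inf F[v]$.*

**(Proof of Lemma 4)**

We first record an interior estimate. Local bounds on $v$ and $F[v]$ give $|v''|\le C(1+|v'|)$ on compact subintervals of $(0,1)$. The mean value theorem and Gronwall's inequality then bound $v'$ and $v''$ there.

Fix $\mu>0$, and set $\Gamma=(\nu_1+\nu_2)\theta_{\max}$ and $I_n=(1/n,1-1/n)$. Given $v\in C(\Omega)$, solve

$$(\mu+\Gamma)\tilde v-D[\tilde v]=f+\Gamma v+\sum_i\beta_i(J_iv-v)\ \text{ in }I_n,\qquad\tilde v=\frac{\min f}{\mu}\ \text{ outside }I_n.$$

This two-point problem is non-degenerate, is Lipschitz in $\tilde v'$, and has constant lower and upper solutions. It therefore has a classical solution. The right-hand side is order-preserving and $\Gamma$-Lipschitz in $v$. By the maximum principle, $v\mapsto\tilde v$ is a contraction of $\{\min f\le\mu v\le\max f\}$. Take its fixed point and let $n\to\infty$ using the interior estimate. This gives $v_\mu\in C^2(0,1)$ with

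$$F[v_\mu]=\mu v_\mu\in[\min f,\max f].$$

We claim that $w_\mu=v_\mu-\inf v_\mu$ is locally bounded, uniformly in $\mu$. Choose $\varepsilon\le1$ so small that $\tilde w=w_\mu+\varepsilon\ell$ has minimum at most $1$. At a minimum point, all terms of $F[\tilde w]$ are nonnegative. Lemma 1 and (2) then give $J_i\tilde w\le C$ there for $i=1,2$. One of the two jumps lands in $K_0$, so $w_\mu(\xi)\le C$ for some $\xi\in K_0$.

Let $K\subset(0,1)$ be a compact interval containing $K_0$ in its interior. By (2), $w_\mu''\le C(1+|w_\mu'|)$ on $K$. Equivalently, $(S(w_\mu'))'\le C$, where $S(P)=\operatorname{sgn}(P)\ln(1+|P|)$.

A large positive slope at $\xi$ would thus persist to the left, and a large negative slope would persist to the right. Either would contradict $w_\mu\ge0$. Hence $|w_\mu'(\xi)|\le C$. It follows that on $K$ we have $w_\mu'\le C$ to the right of $\xi$ and $w_\mu'\ge-C$ to the left. This proves the claim.

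Along a sequence $\mu\to0$, we obtain $\mu\inf v_\mu\to E$ and $w_\mu\to w$ in $C^1_{\rm loc}$. The equation upgrades this to $C^2_{\rm loc}$ and gives (i). The inequality $F[v_\mu]\ge\mu\inf v_\mu$ gives (ii).

For (iii), apply (M) and Lemma 1 at a maximum point of $v^\varepsilon-v-\varepsilon\ell$, respectively of $v-w-\varepsilon\ell$, and let $\varepsilon\to0$. □

***Lemma 5***

*(i) If $\gamma_0=0$, then $E\ge f(1)-\nu_1/\psi_1$.*

*(ii) If $\gamma_1=0$, then $E\ge\min_{p\ge0}G(p)$. If in addition $G>E$ on $[0,p]$, then $w(x)-p\ln(1/x)\to\infty$ as $x\to0$.*

**(Proof of Lemma 5)**

(i) Fix $\xi\in(0,1)$ and $\varepsilon>0$. Set $\tilde w=w+\varepsilon\ell_1$ and take $B>\max\{0,\tilde w'(\xi)\}$. Then $\tilde w-Bx$ attains its minimum over $[\xi,1)$ at some $\bar x>\xi$. At this point $\tilde w'>0$, $\tilde w''\ge0$, and $J_2\tilde w\ge\tilde w$. Since $b^{q,0}\ge0$,

$$E+C\varepsilon\ge F[\tilde w](\bar x)\ge f(\bar x)-\nu_1/\psi_1.$$

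Let $\xi\to1$ and $\varepsilon\to0$.

(ii) Suppose that $G>E$ on $I$, where $I=[0,p]$ or $I=[0,\infty)$. By continuity and (3), there is $c>0$ such that $G(P)\ge E+c(1+|P|)$ on $[-c,0]\cup I$. In Lemma 3, fix $k>0$ with $Ck<c/2$ and $\xi$ with $\omega(\xi)\le c/2$. Write $W(y)=w(e^{-y})$.

Assume that $W'(y_0)<p_0$ for some $y_0\ge\ln(1/\xi)$ and $p_0\in I$. Take $\phi$ with $|\phi''|\le k$, $-c\le\phi'\le p_0$, $\phi'(y_0)=p_0$, and $\phi'=-c$ near $+\infty$. Then $W-\phi$ attains its minimum over $[y_0,\infty)$ at an interior point. Downward jumps increase $y$, so (M) and Lemma 3 apply there and give $E\ge F^0[w]>E$.

This contradiction shows that $W'(y)\ge\sup I$ for all large $y$. The case $I=[0,\infty)$ is therefore impossible. The last assertion follows by using an interval slightly longer than $[0,p]$. □

The next barriers are locally maxima or minima of $C^2$ branches. In inequalities involving $F$, derivatives are taken from an active branch.

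***Lemma 6***

*For each $\varepsilon>0$ there are $\underline w,\hat w\in C(\Omega)$ and $\overline w\in C((0,1])$ such that*

$$F[\underline w]\ge E-\varepsilon,\qquad F[\hat w]\le\max\{E,\kappa\}+\varepsilon,\qquad F[\overline w]\le E+\varepsilon.$$

*Here $\overline w\ge0$, $\overline w\ge w$ on $(0,1/2]$, and $\overline w(0+)=\infty$. Three-point schemes on fine meshes satisfy the first two inequalities at all nodes, and the third at the nodes of any fixed compact subset of $(0,1]$.*

**(Proof of Lemma 6)**

By Lemmas 1 and 4, for small $\varepsilon'$ the functions $w_-=v^{\varepsilon'}-\varepsilon'\ell$ and $w_+=w+\varepsilon'\ell$ satisfy $F[w_-]\ge E-\varepsilon/2$ and $F[w_+]\le E+\varepsilon/2$. We truncate them using a large number $M$. Wherever $w_\pm$ remains active, (M) preserves its inequality.

Set $\underline w=\max\{w_-,-M\}$. Where the constant is active, all terms of $F$ are nonnegative. One jump lands in $K_0$ and contributes at least $\nu_i(M-C)$, which exceeds $E$ for large $M$.

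By Lemma 5(i), there is $B\ge0$ with $f(1)-\nu_1/\psi_1-\gamma_0B\le E$. Set $\overline w=w_+$ on $(0,1/2]$ and $\overline w=\min\{w_+,M+Bx\}$ on $[1/2,1]$. As $M\to\infty$, the set where the affine branch is active shrinks to $\{1\}$. On this set,

$$J_1\overline w-\overline w\le\max_{K_0}w_+-M,\qquad J_2\overline w-\overline w\le B(1-x).$$

Hence $F[\overline w]\le f(1)-\gamma_0B-\nu_1/\psi_1+o(1)\le E+\varepsilon/2$ there.

Similarly, take $B'\ge0$ with $f(0)-\nu_2/\psi_2-\gamma_1B'\le\max\{E,\kappa\}$. Set $\hat w=\min\{w_+,M+B'(1-x)\}$ on $[0,1/2]$ and $\hat w=\overline w$ on $[1/2,1]$. The same calculation applies with the two endpoints exchanged.

Now fix $M$. In the stated ranges, each branch is $C^2$ near the compact set where it is active. By (M), Taylor's formula, and Definition 2, the discrete local term obeys the same one-sided bound up to a uniform $o(1)$. The discrete jump terms converge uniformly, since the barriers are uniformly continuous on the compact sets involved. The remaining $\varepsilon/2$ absorbs these errors. □

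***Proposition 1***

*Let $u$ be a continuous viscosity solution of (1). As $T\to\infty$, $u(T,x)/T\to E$ locally uniformly on $(0,1]$, and $u(T,0)/T\to\max\{E,\kappa\}$.*

**(Proof of Proposition 1)**

The function $u-\overline w-(E+2\varepsilon)t$ attains its maximum over $[0,T]\times(0,1]$. If this occurred at $t>0$, an active branch would supply a test function, and (M) would give $E+2\varepsilon\le F[\overline w]\le E+\varepsilon$. Thus $u\le\overline w+(E+2\varepsilon)t$.

The other two barriers similarly give

$$(E-2\varepsilon)t-C\le u\le(\max\{E,\kappa\}+2\varepsilon)t+C.$$

If $\gamma_1=0$, then $F[-Bx]\ge\kappa-CBx$ for all $B\ge1$. Hence $\kappa t-e^{Ct}x$ is a classical sub-solution, and $u(t,0)\ge\kappa t$. Letting $\varepsilon\to0$ completes the proof. □

The ergodic ansatz of [3], with one constant on all of $\Omega$, therefore fails if $\kappa>E$. For the exact solution, the exceptional set is a single point. We now show that a scheme spreads the exceptional value over the whole mesh.

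### 3.3 Lower bound for monotone schemes

***Theorem 1***

*Let $\gamma_1=0$, and let $n$ be the number of intervals $(2^{-j-1},2^{-j}]$ that contain a node. Every affine-exact monotone scheme satisfies*

$$U(T,x)\ge\kappa T-2P_0n,\qquad n\le\min\{N,\,1+\log_2(1/x_1)\},$$

*at all nodes and time levels. In particular, $\liminf_{T\to\infty}U(T,x)/T\ge\kappa$ on every fixed mesh.*

**(Proof of Theorem 1)**

Set $v(x)=2P_0\sum_j(1-2^jx)^+$, where the sum runs over the $n$ occupied intervals. This function is convex and nonincreasing, and $0\le v\le2P_0n$. At a node in $(2^{-j-1},2^{-j}]$, we have $-xv'(x-)\ge2P_02^jx\ge P_0$.

By Lemma 2, $\kappa t+v-2P_0n$ is a sub-solution of (4) with nonpositive initial value. Comparison gives the result. □

***Remark 1***

In [3], the effective Hamiltonian is read from the backward time difference once it has become constant in space. This check cannot detect the error. By the proof of Lemma 2, that difference is always at least $\kappa$ at the node $0$.

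### 3.4 Sharp resolution for three-point schemes

Suppose that $\kappa>E$. Lemma 5 gives $\min_{p\ge0}G(p)<\kappa$. By convexity and (3), there is then a unique $p_+>0$ such that

$$G(p_+)=\kappa.$$

***Theorem 2***

*Let $\varepsilon>0$ and $\xi_0\in(0,1)$. There is $C$ such that three-point schemes on fine meshes satisfy the following at all time levels $T$.*

*(i) If $\kappa\le E$, then $|U(T,x)-ET|\le\varepsilon T+C$ at all nodes.*

*(ii) If $\kappa>E$, then at all nodes $x\ge\xi_0$,*

$$\big|U(T,x)-\max\{ET,\ \kappa T-p_+L\}\big|\le\varepsilon T+C. \tag{5}$$

**(Proof of Theorem 2)**

Lemma 6 and comparison give

$$(E-\varepsilon)t-C\le U(t,x)\le(\max\{E,\kappa\}+\varepsilon)t+C \tag{6}$$

at all nodes, which proves (i). From now on let $\kappa>E$, so that $\gamma_1=0$, and let $\varepsilon<\kappa-E$. It suffices to prove (5) with $3\varepsilon$ in place of $\varepsilon$.

*Step 1: lower bound.* Fix $p>p_+$. By convexity, there is $c>0$ such that $G(P)\ge\kappa+c(1+P)$ for $P\ge p$. Choose $k\in(0,p]$ and $\xi$ small, and $A$ large. On fine meshes, the discrete error in Lemma 3 is then at most $c(1+|P|)$ at the nodes of $[Ax_1,\xi]$.

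Take $\phi\in C^2(\mathbb R)$ with $\phi(0)=0$, $|\phi''|\le k$, and $\phi'\ge p$. Require also that $\phi'\ge P_0$ for $y\le\ln(1/\xi)$ and that $\phi'=p$ for large $y$. Let $v_0(x)=\phi(\ln(1/x))$ on $[x_1,1]$, extended to $[0,x_1]$ by its tangent line. This function is convex because $\phi'+\phi''\ge0$. Set

$$v(x)=v_0(x)+P_0(A-x/x_1)^+.$$

Then $v$ is convex and nonincreasing, and $0\le v\le pL+C$.

Lemma 2 gives $F_{\mathcal X}[v]\ge\kappa$ at the nodes $x\le Ax_1$ and $x\ge\xi$. At each remaining node, $v_0$ touches $v$ from below, so $F_{\mathcal X}[v]\ge F^0_{\mathcal X}[v_0]\ge\kappa$ by Lemma 3. Therefore

$$U(T,x)\ge\kappa T-pL-C.$$

By (6), this bound is needed only when $\kappa T-p_+L\ge ET$. In that case $L\le(\kappa-E)T/p_+$, so $(p-p_+)L\le\varepsilon T$ if $p$ was chosen close enough to $p_+$. This proves the lower bound in (5).

*Step 2: construction of an upper barrier.* The auxiliary constants are chosen anew. Set $c=E+\varepsilon$, and let $p$ be the smallest positive root of $G(p)=c$. Take $\overline w$ from Lemma 6. Since $G>E$ on $[0,p]$, Lemma 5 gives

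$$\overline w(x)-py\to\infty\qquad\text{as }y=\ln(1/x)\to\infty. \tag{7}$$

With $L'=L-\ln A$, define

$$\Psi(t,y)=\frac1k\ln\left(e^{k(ct+py)}+e^{k(\kappa t+p_+(y-L'))}\right).$$

The vector $(\Psi_t,\Psi_y)$ is a convex combination of $(G(p),p)$ and $(G(p_+),p_+)$. Hence $\Psi_t\ge G(\Psi_y)$. Also $|\Psi_{tt}|+|\Psi_{yy}|\le Ck$, with $C$ independent of $k$ and $A$.

By Lemma 3, we can fix $k$ small, $\xi\le\min\{\xi_0,z_0/2\}$ small, and $A$ large, such that $f\le f(0)+\varepsilon$ on $[0,\xi]$ and, on fine meshes,

$$F^0_{\mathcal X}[\Psi(t,\cdot)]\le\frac{\Psi(t,y)-\Psi(t-\tau,y)}{\tau}+\varepsilon\quad\text{at the nodes of }[Ax_1,\xi]. \tag{8}$$

Set $M_0=\max_{[\xi,1]}\overline w$, and choose $M>M_0$ with $\beta_2(M_0-M)\le-\nu_2/\psi_2+\varepsilon$. By (7), there is $\xi'\in(0,\xi)$ such that

$$\overline w>M+py+k^{-1}\ln2\quad\text{on }(0,\xi']. \tag{9}$$

Put $\xi''=z_0\xi'/2$ and define $V=\min\{V_1,V_2,V_3\}$, where

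$$V_1=\overline w(x)+ct,\qquad V_2=M+\Psi(t,y),\qquad V_3=M+\kappa t.$$

Here $V_1$ is replaced by $+\infty$ for $x<\xi''$, and $V_2=+\infty$ at $x=0$. We use this barrier for

$$t\le t_*:=\frac{p_+\left(L'-\ln(1/\xi'')\right)}{\kappa-c}.$$

*Step 3: verification.* For $t\le t_*$ and $x\ge\xi''$, the first exponent in $\Psi$ is at least the second. Thus (9) gives $V_2<V_1$ on $[\xi'',\xi']$. Moreover, $V_2,V_3\ge M+ct$, so only $V_1$ is active on $[\xi,1]$.

Suppose that $V_1$ is active at a node $x$. Then $x>\xi'$, and on fine meshes $F_{\mathcal X}$ involves only nodes in $[\xi'',1]$. By (M) and Lemma 6, $F_{\mathcal X}[V](x)\le c$.

Otherwise $x<\xi$ and $V(t,x)\ge M+ct$. The upward jump term involves only nodes in $[z_0/2,1]$, where $V\le M_0+ct$. The choice of $M$ gives

$$F_{\mathcal X}[V](x)\le F^0_{\mathcal X}[V](x)+\varepsilon.$$

If $V_3$ is active, (M) yields $F^0_{\mathcal X}[V](x)\le f(x)-\nu_2/\psi_2\le\kappa+\varepsilon$. If it is not, then $V_2$ is active and $\Psi<\kappa t$. This forces $y<L'$, that is, $x>Ax_1$, so (M) and (8) apply.

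In every case, an active branch $V_i$ satisfies

$$F_{\mathcal X}[V(t)](x)\le\frac{V_i(t,x)-V_i(t-\tau,x)}{\tau}+2\varepsilon\le\frac{V(t,x)-V(t-\tau,x)}{\tau}+2\varepsilon.$$

Since $V(0)\ge0$, comparison gives $U\le V+2\varepsilon t$. In particular,

$$U(t,x)\le M_0+(c+2\varepsilon)t\qquad(t\le t_*,\ x\ge\xi_0). \tag{10}$$

*Step 4: later times.* Let $T>t_*$, and let $t_1$ be the last time level not exceeding $t_*$. The scheme is autonomous, preserves order, and commutes with the addition of constants. Hence $U(T,x)\le U(t_1,x)+\max U(T-t_1,\cdot)$. For $x\ge\xi_0$, (6) and (10) give

$$U(T,x)\le(\kappa+2\varepsilon)T-(\kappa-c)t_1+C\le\kappa T-p_+L+2\varepsilon T+C.$$

Together with (10), this is the upper bound in (5). □

***Corollary 1***

*Let $\kappa>E$ and $\rho=(\kappa-E)/p_+$. Consider a sequence of computations with $T\to\infty$, evaluated at nodes bounded away from $0$.*

*(i) For affine-exact monotone schemes on arbitrary meshes, $U/T\to E$ requires $\liminf N/T\ge(\kappa-E)/(2P_0)$.*

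*(ii) For three-point schemes on uniform meshes, $U/T\to E$ if and only if $\liminf(\ln N)/T\ge\rho$.*

*(iii) For each $\varepsilon>0$, three-point schemes on geometric meshes with $N=O_\varepsilon(T)$ achieve $\limsup|U/T-E|\le\varepsilon$.*

**(Proof of Corollary 1)**

Theorem 1 gives (i). Each condition in (ii) implies $N\to\infty$, so (5) applies with $L=\ln N$. For (iii), use (5) with $x_1=e^{-\rho T}$ and $x_{j+1}=\min\{1,(1+\delta_0)x_j\}$ for $j\ge1$, where $\delta_0$ is small and fixed. □

The next corollary gives a remedy that also works on uniform meshes. It gives up consistency at the extinct state, so Theorem 1 no longer applies.

***Corollary 2***

*In a three-point scheme, replace $f$ by $0$ at the nodes $x\le\sqrt{x_1}$. For each $\varepsilon>0$ and $\xi_0\in(0,1)$, the modified solution on fine meshes satisfies $|U(T,x)-ET|\le\varepsilon T+C$ at all time levels and all nodes $x\ge\xi_0$.*

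**(Proof of Corollary 2)**

On fine meshes the modified nodes lie where $\underline w$ is constant. Only $f\ge0$ was used there, so the lower bound in (6) persists. Lowering $f$ lowers $U$, which settles the case $\kappa\le E$.

If $\kappa>E$, repeat Steps 2 and 3 with $\Psi=ct+py$ and $V_3=M+ct+pL/2$. Now $V_2<V_1$ on $[\xi'',\xi']$ at all times. The branch $V_3$ can be active only at modified nodes, where it gives $F^0_{\mathcal X}[V]\le-\nu_2/\psi_2\le c$. If $V_2<V_3$, then $x>\sqrt{x_1}\ge Ax_1$, so (8) is available as before. Thus (10) holds for all $t$. □

### 3.5 Occurrence and size of the error

Recall that $\kappa\le E$ holds trivially if $\gamma_1>0$.

***Theorem 3***

*Let $\gamma_1=0$.*

*(i) We have $\kappa-E\le f(0)-\min f-\nu_2/\psi_2$. Moreover, $\kappa\le E$ if $\chi\le0$, or if $\gamma_0=0$ and $f(1)-\nu_1/\psi_1\ge\kappa$.*

*(ii) Suppose that $\chi>0$ and $f(x)<f(0)$ for all $x>0$. There is $c>0$, independent of $\nu_2$ and $\psi_2$, such that $\kappa-E\ge c-\nu_2/\psi_2$. In particular, $\kappa>E$ for all large $\psi_2$.*

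**(Proof of Theorem 3)**

Part (i) follows from $E\ge\min f$ and Lemma 5, since $\chi\le0$ implies $\min_{p\ge0}G(p)=\kappa$.

For (ii), set $\tilde a=a/x$ and let $p>0$. Take $q=0$, and use (2) together with $z+(1-z)x\ge x^{1-z}$. This gives

$$F[p\ell_0]\le f+p\left(\frac{\sigma^2\tilde a^2}{2}-r_0\tilde a+\gamma_0\right)+\frac{\psi_0\sigma^2\tilde a^2p^2}{2}+\beta_1(mp)+\frac{\nu_2}{\psi_2}\left(x^{p\psi_2\bar z_2}-1\right). \tag{11}$$

The last term is nonpositive, and the others do not involve $\nu_2$ or $\psi_2$. For $p\le1$, their sum is at most $f(0)-p\chi/2+Cp^2$ on some fixed interval $(0,\xi]$. On $[\xi,1)$ it is at most $\max_{[\xi,1]}f+Cp$. A small $p$ thus gives $\sup F[p\ell_0]\le f(0)-c$, and Lemma 4(iii) applies. □

***Remark 2***

The experiments in [3] have $f(0)=f(1)$ and $\nu_1/\psi_1=\nu_2/\psi_2$. Their migration rates are not reported. If $\gamma_0=\gamma_1$, as the symmetry of the first experiment suggests, then $\kappa\le E$. Theorem 2(i) then justifies the method for those data.

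#### 3.5.1 A problem with an explicit ergodic limit

Keep the following data from [3, Section 3.4.3]:

$$a=x(1-x),\quad\sigma=\nu_1=\nu_2=1,\quad\psi_0=\tfrac12,\quad Q=[0,1],\quad r=1-q,\quad h=0.1q,\quad\lambda_{\max}=\theta_{\max}=100.$$

Choose $f=1-x$, $\psi_1=\psi_2=4$, $\gamma_0=\gamma_1=0$, and any admissible densities with $m=1/20$ and $\bar z_2=1/2$. Then $\kappa=3/4$ and

$$G(p)=\tfrac14\left((p-1)^2+1+e^{p/5}\right)\qquad(0\le p\le2).$$

The minimizer $p_*$ solves $p=1-e^{p/5}/10$, so $1/2<p_*<1$. At $p=p_*$, use $(1-x)^2\le1-x$ and $x^{2p}\le x$ in (11) to obtain

$$F[p\ell_0]\le(1-x)\left(\frac34-\frac p2+\frac{p^2}{4}\right)+\frac{e^{p/5}-1}{4}\le G(p).$$

Lemmas 4(iii) and 5(ii) now give $E=G(p_*)<\kappa$. Solving the scalar equations yields

$$p_*\approx0.8807,\qquad E\approx0.5517,\qquad p_+\approx1.7603,\qquad\rho\approx0.1126.$$

If $T\to\infty$ first and the mesh is refined afterwards, a three-point scheme returns $0.75$. To recover $E$ on uniform meshes, the number of cells must asymptotically double for about every $6.2$ units of horizon.

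#### 3.5.2 A problem in which the benefit of intervention disappears

Take $a=x(1-x)$, $\sigma=1$, $Q=[0,1]$, and the disutility $f=|2x-1|$ of [3]. For $R\ge1$ and $h_1\ge0$, set

$$r(q)=R(4-2q),\quad h(q)=h_1q,\quad\gamma_0=R,\quad\gamma_1=0,\quad\lambda_{\max}=4R.$$

The remaining data are arbitrary and fixed. Let $E^0$ be the long-run cost when $Q$ is replaced by $\{0\}$. We claim that

$$E\le h_1+O(R^{-1/2}),\qquad E^0=\tfrac12+O(R^{-1/2}). \tag{12}$$

For constant $q$, the undistorted drift is $r(q)x(x_*-x)$, where $x_*=3/4$ for $q=0$ and $x_*=1/2$ for $q=1$. The function $v=R^{-1/2}(x-x_*\ln x)$ is nonnegative and satisfies

$$b^{q,0}v'\le-2R^{1/2}(x-x_*)^2\le-|f(x)-f(x_*)|+\tfrac12R^{-1/2}.$$

The quantities $a^2v''$, $|av'|$, and $J_iv-v$ are at most $CR^{-1/2}$, with $C$ independent of $R$. By (2), $F[v]\le f(x_*)+h(q)+CR^{-1/2}$. When $Q=\{0\}$, the choices $\lambda=0$ and $\theta=1$ also give $F[-v]\ge\frac12-CR^{-1/2}$. Lemma 4(iii) proves (12).

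Take $h_1=0.1$, $\nu_2/\psi_2=1/4$, and $R$ large. Intervention then lowers the true cost from about $0.5$ to at most about $0.1$. By Theorem 2, the computed ergodic constants of both problems tend to $3/4$ under mesh refinement.

With $h_1=0$ and any value of $\nu_2/\psi_2$, (12) gives $\kappa-E\to1-\nu_2/\psi_2$ as $R\to\infty$. The bound in Theorem 3(i) is therefore sharp, and so is the sufficient condition $\psi_2(f(0)-\min f)\le\nu_2$ for validity of the method. For small $\nu_2/\psi_2$, the error is nearly $\max f-\min f$.

## 4. Conclusions

Under Assumptions 1 and 2, the finite-horizon convergence of three-point schemes extends to the ergodic limit at positive populations exactly when $\kappa\le E$. Otherwise no affine-exact monotone scheme on a fixed mesh gives the correct limit. Three-point schemes then remain accurate up to the horizon $p_+\ln(1/x_1)/(\kappa-E)$, to leading order, and no further. A geometric mesh adapted to the horizon, or removal of the disutility near extinction, restores the correct constant.

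Our estimates concern the time-averaged value. They do not describe errors of smaller order than $T$ or the computed feedback controls. The exact threshold also uses the convexity of $G$, which may be lost when interventions can promote growth. These questions remain open.
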